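# Identifiability Limits of Cooperative Detection with Unsynchronized Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eigenvalue-based detection lets $K$ synchronized receivers, with $N$ samples each, identify a signal in noise of unknown power when the SNR exceeds $1/\sqrt{KN}$. We find the condition that replaces this one, over all detectors, when each receiver has its own unknown delay and carrier offset, ranging over $M$ resolution cells.

We consider one white Gaussian signal, unknown noise powers, and $K,N\to\infty$. The delays are $o(N)$, and $M\le N$ grows faster than every power of $\log N$. For a common SNR $\rho$ and $K\le NM^{o(1)}$, the critical SNR solves $N[K\rho-\log(1+K\rho)]=K\log M$, and a realigned eigenvalue detector attains it. For $K=NM^\kappa$ with $0<\kappa<1/2$, it is an explicit multiple of $(\log M)/N$. In both ranges the smallest total error jumps from one to zero at the critical value. For $\kappa\ge1/2$ the critical SNR is $M^{1/4}/\sqrt{KN}$, up to a factor $M^{o(1)}$. Unequal SNRs are covered when a positive fraction of them lies arbitrarily close to the largest.

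## I. Introduction

Eigenvalue-based detection (EBD) [2], [3] decides whether a primary signal is present from the spectrum of the covariance matrix measured by $K$ cooperating receivers. It does not need the noise power, whose uncertainty limits energy detection [4]. Penna and Garello [1] analyzed its error probabilities. From the phase transition of spiked models [5] they obtained the identifiability condition

$$\rho>1/\sqrt{KN},\tag{1}$$

where $\rho$ is the SNR and $N$ the number of samples. For a Gaussian signal and proportional $K$ and $N$, no test based on the eigenvalues is consistent below this value [6].

The receivers may be the antennas of one device or separate users. Separate users have separate clocks and oscillators. For a white signal, a delay of one sample or a carrier drift of one cycle over the sensing window cancels the correlation on which (1) rests. Two questions follow:

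*a)* What SNR is needed when the receivers are not synchronized?

*b)* Does an eigenvalue statistic still attain that limit?

Specific sensing algorithms have been studied under timing and frequency offsets [7], [8]. The largest eigenvalue after delay and Doppler compensation is a known statistic in passive radar [9], and normalization for uncalibrated receivers appears in [10].

The closest fundamental limits concern multi-reference alignment, where a waveform is *estimated* from noisy cyclic shifts [11]–[13]. In particular, Romanov, Bendory and Ordentlich [12] found that the sample complexity of estimation changes abruptly at an SNR of order $(\log N)/N$. Detection after an unknown alignment has also been studied for several correlated networks [14]. We know of no earlier counterpart of (1) for unsynchronized receivers.

In this paper we answer both questions. Let $M$ be the number of delay–frequency cells in which an offset may lie. Under the assumptions of Sec. II-A, and for equal SNRs, the result takes the following form.

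| Number of receivers | Critical SNR | Attained by |
|---|---|---|
| $1\ll K\ll N/\log M$ | $\sqrt{2\log M/(KN)}$ | realigned largest eigenvalue |
| $N/\log M\ll K\le NM^{o(1)}$ | $(\log M)/N$ | realigned largest eigenvalue |
| $K=NM^\kappa$, $0<\kappa\le\frac13$ | $(\sqrt{1+\kappa}-\sqrt\kappa)^2(\log M)/N$ | waveform search |
| $K=NM^\kappa$, $\frac13\le\kappa<\frac12$ | $\frac{1-\kappa}2(\log M)/N$ | waveform search |
| $K=NM^\kappa$, $\kappa\ge\frac12$ | $M^{1/4+o(1)}/\sqrt{KN}$ | cross-ambiguity energy |

The main work is the converse. We first show that the observations give no appreciable overlap with any shift of the waveform. We then show that waveforms of small overlap contribute only $1+o(1)$ to the second moment of the likelihood ratio. Conditioning a second moment and restricting it by overlap are established ideas [16], [17]. The two middle branches of the boundary resemble those of sparse mixture detection [15].

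Sec. II gives the model and the main theorem. Secs. III and IV analyze three statistics under the two hypotheses, and Sec. V sets their thresholds. Sec. VI proves the converse and Sec. VII concludes. The standard inequalities (R1)–(R5) are stated in the Appendix.

## II. Detection with unsynchronized receivers

*Notational remark.* We write $\langle x,y\rangle=x^Hy$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural. The positive constants $c,C$ do not depend on the dimensions and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one, uniformly in the unknown parameters.

### A. Signal model

An *offset* is a pair $\theta=(d,f)$, with an integer delay $d\in\{0,\dots,D-1\}$ and a real frequency $f\in[-\frac12,B-\frac12)$. Put $M=DB$ and $N'=N+D-1$. Define the $N\times N'$ matrix $U_\theta$ by

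$$(U_\theta s)(n)=e^{j2\pi fn/N}s(n+d),\qquad n=1,\dots,N.$$

Let $\mathcal G$ be the set of the $M$ offsets with integer $f$.

Receiver $k$ observes $y_k\in\mathbb C^N$. The hypotheses are

$$\mathcal H_0:\ y_k=v_k,\qquad\qquad \mathcal H_1:\ y_k=h_kU_{\theta_k}s+v_k .$$

The signal $s\sim\mathcal{CN}(0,I_{N'})$ and the noises $v_k\sim\mathcal{CN}(0,\sigma_k^2I_N)$ are independent. The SNRs $\rho_k=|h_k|^2/\sigma_k^2$ equal $\rho\beta_1,\dots,\rho\beta_K$ in some order, where $1=\beta_1\ge\dots\ge\beta_K\ge0$. Thus $\rho$ is the largest SNR. We write $\bar\beta_m=\beta_1+\dots+\beta_m$.

The detector knows $D$, $B$, $\rho$ and the profile $(\beta_k)$. It does not know the noise powers, the offsets, the channel phases or the order of the SNRs. Taking suprema over these unknowns, define

$$P_e(\rho)=\inf_{\text{detectors}}\big(\sup P_{fa}+\sup P_{md}\big).$$

The value $P_e=1$ is obtained by ignoring the data. We assume throughout:

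- **(A1)** $K,N\to\infty$, $D=o(N)$, $M\le N$, and $\log M/\log\log N\to\infty$.
- **(A2)** For every $\delta>0$, the fraction of indices with $\beta_k\ge1-\delta$ stays bounded away from zero.
- **(A3)** $\log(K/N)/\log M\to\kappa\in[-\infty,\infty]$.

By (A1), every power of $\log N$ is $M^{o(1)}$. Assumption (A2) holds for equal SNRs, and (A3) always holds along a subsequence.

### B. Identifiability condition

Let $\phi(t)=t-\log(1+t)$, and define $\rho_{\rm e}$ as the solution of

$$\max_{1\le m\le K}\ \frac Nm\,\phi(\rho_{\rm e}\bar\beta_m)=\log M.\tag{2}$$

The function $\phi$ is convex, $\phi(t)/t$ increases to $1$, and $\phi(t)\asymp\min(t,t^2)$. With (A2) this gives

$$\rho_{\rm e}\asymp\sqrt{\frac{\log M}{KN}}+\frac{\log M}N,\qquad \rho_{\rm e}\sim\frac{\log M}N\ \text{ if }\ \frac{K\log M}N\to\infty.\tag{3}$$

For equal SNRs, (2) reads $N\phi(K\rho_{\rm e})=K\log M$.

For $0<\alpha\le1$, define the decreasing function

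$$\Psi(\alpha)=\max_{0\le p\le1}p(1-\alpha-\alpha p)=\begin{cases}1-2\alpha,&\alpha\le1/3,\\ (1-\alpha)^2/(4\alpha),&\alpha\ge1/3.\end{cases}\tag{4}$$

Its inverse is $(\sqrt{1+\kappa}-\sqrt\kappa)^2$ for $\kappa\le1/3$, and $(1-\kappa)/2$ for $\kappa\ge1/3$.

**Theorem II.1.** *Critical SNR without synchronization.* Assume (A1)–(A3) and fix $\epsilon\in(0,1)$.

(i) Let $\kappa<1/2$. Put $\rho^*=\rho_{\rm e}$ if $\kappa\le0$, and $\rho^*=\Psi^{-1}(\kappa)(\log M)/N$ if $\kappa>0$. Then

$$P_e(\rho)\to1\ \text{ if }\rho\le(1-\epsilon)\rho^*,\qquad P_e(\rho)\to0\ \text{ if }\rho\ge(1+\epsilon)\rho^*.$$

(ii) Let $\kappa\ge1/2$, and put $\rho^*=M^{1/4}/\sqrt{KN}$. Then

$$P_e(\rho)\to1\ \text{ if }\rho\le M^{-\epsilon}\rho^*,\qquad P_e(\rho)\to0\ \text{ if }\rho\ge M^{\epsilon}\rho^*.$$

### C. Interpretation of the result

*1) Cost of a receiver.* By (2), a set $S$ of receivers supplies $N\phi(\sum_{k\in S}\rho_k)$ nats of evidence, and each member costs $\log M$ nats to align. It can therefore pay to leave weak receivers out.

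*2) Saturation of the cooperation gain.* For equal SNRs and $K\ll N/\log M$, asynchrony multiplies (1) by $\sqrt{2\log M}$. In the regime $K/N\to\bar c\in(0,1)$ of [1], the critical SNR is $(\log M)/N$ to first order, whatever the value of $\bar c$.

*3) Detection without alignment.* Suppose $N\rho=\alpha\log M$ with $\alpha<1$. Even a receiver that is given $s$ cannot find a uniformly drawn offset in $\mathcal G$. Indeed, the likelihood ratio of the true cell is w.h.p. at most $M^{\alpha+o(1)}$, so a change of measure bounds the success probability by $M^{\alpha-1+o(1)}+o(1)$. Yet the network detects the signal when $\kappa>\min(\Psi(\alpha),1/2)$.

*4) Cyclic delays.* For $D=1$ and $B=N$, the discrete Fourier transform turns the model into complex multi-reference alignment with unknown phases. The theorem therefore covers detection in that model too.

### D. Test statistics

All three statistics depend only on $u_k=y_k/\|y_k\|$. Their null distributions are thus free of the noise powers.

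*Realigned largest eigenvalue.* Fix integers $m\ge2$ and $J\ge1$. Choose a set $S$ of $m$ receivers, and for each $k\in S$ an offset $\hat\theta_k$ whose frequency is a multiple of $1/J$. There are $JM$ such offsets. Let $R$ be the Gram matrix of the unit vectors $U_{\hat\theta_k}^Hu_k$, $k\in S$. Define

$$T_1=\max_{S,\hat\theta}\lambda_{\max}(R).$$

*Waveform search.* Fix a level $\ell\le\sqrt N$. Let $\mathcal N$ be a $\delta$-net of the unit sphere of $\mathbb C^{N'}$, with at most $(3/\delta)^{2N'}$ points. Receiver $k$ *hits* $x\in\mathcal N$ if

$$\sqrt N\max_{g\in\mathcal G}|\langle U_gx,u_k\rangle|>\ell.$$

Let $p_0(x)$ be the probability of a hit under $\mathcal H_0$, and define

$$T_2=\max_{x\in\mathcal N}\Big[\tfrac1K\#\{k:\ k\text{ hits }x\}-p_0(x)\Big].$$

*Cross-ambiguity energy.* Let $V_1,\dots,V_{M'}$ be the distinct unitary maps $y(n)\mapsto e^{j2\pi fn/N}y(n+d\bmod N)$, with integers $|d|<D$ and $|f|\le B$. Then $M'\le6M$ and $\operatorname{tr}V_i^HV_{i'}=0$ for $i\ne i'$. Define

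$$T_3=\sum_{k\ne l}\Big[\sum_i|\langle u_k,V_iu_l\rangle|^2-\frac{M'}N\Big].$$

### E. Properties of the shifted signal

We have $U_\theta U_\theta^H=I_N$, and $U_\theta^HU_\theta$ is a diagonal projection of rank $N$. Also $\operatorname{tr}U_gU_{g'}^H=0$ for distinct $g,g'\in\mathcal G$.

The *difference* $g-g'$ is taken coordinatewise, with the frequency reduced modulo $N$. It has at most $4M$ possible values. Put

$$w_{gg'}=U_{g'}^HU_gs,\qquad \epsilon_N=D/N+N^{-1/4},\qquad\Lambda=\log^2N.$$

Call $s$ *typical* if the following hold for all offsets in $\mathcal G$:

- **(P1)** $\|s\|^2$ and every $\|U_gs\|^2$ lie within $\epsilon_NN$ of $N$.
- **(P2)** $|\langle w_{gg'},w_{hh'}\rangle|\le\epsilon_NN$ whenever $g-g'\ne h-h'$. In particular, $|\langle U_gs,U_hs\rangle|\le\epsilon_NN$ for $g\ne h$.
- **(P3)** The matrix with columns $(U_gs)_g$ has squared norm at most $N\Lambda$. For each $g$, so does the matrix with columns $(w_{gg'})_{g'}$.

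**Lemma II.2.** The signal is typical w.h.p.

*Proof.* The matrix $U_{g'}^HU_g$ is supported on $N$ consecutive entries of the diagonal determined by the delay difference. Along that diagonal it is a complex exponential at the frequency difference.

Take two such matrices with distinct differences. Their Frobenius inner product is zero, or is a sum of a nontrivial character of $\mathbb Z_N$ over between $N-D$ and $N$ consecutive indices, up to a phase. Its modulus is therefore at most $D$. Now (R1) with deviation $N^{3/4}$ and a union bound give (P1) and (P2).

Each Gaussian matrix $Z$ in (P3) has $\mathrm EZ^HZ=NI$ and $\mathrm EZZ^H\preceq MI$. By (R2), (P3) fails with probability at most $3N(M+1)e^{-\Lambda/2}\to0$. ∎

## III. False-alarm probability analysis

**Theorem III.1.** *The statistics under $\mathcal H_0$.* Put $\bar p=Me^{-\ell^2}$. For $t,q>0$ and $0<\delta<1/2$:

(i) $\Pr(T_1\ge1+t)\le2^K(JM/\delta)^m\exp\{-N\phi((1-2\delta)t)\}$.

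(ii) $\Pr(T_2\ge q)\le(3/\delta)^{2N'}\exp\{-Kq^2/(6\bar p+q)\}$.

(iii) $\mathrm ET_3=0$ and $\operatorname{Var}T_3\le12K^2M/N^2$.

*Proof.* Under $\mathcal H_0$ the $u_k$ are independent and uniform on the sphere.

(i) Expanding in powers gives

$$\mathrm Ee^{2\sqrt N\,\Re\langle z,u_k\rangle}=\sum_{i\ge0}\frac{(N\|z\|^2)^i}{i!\,N(N+1)\cdots(N+i-1)}\le e^{\|z\|^2}.$$

Fix $S$, $\hat\theta$, a unit vector $x\in\mathbb C^m$ and $0<\lambda<1$. Apply the identity $e^{\|w\|^2}=\mathrm E_ze^{2\Re\langle z,w\rangle}$, with $z\sim\mathcal{CN}(0,I)$, to obtain

$$\mathrm Ee^{\lambda Nx^HRx}\le\mathrm E_z\exp\Big(\lambda\sum_k|x_k|^2\|U_{\hat\theta_k}z\|^2\Big)=\prod_n(1-\lambda p_n)^{-1}\le(1-\lambda)^{-N}.\tag{5}$$

Here $p_n\in[0,1]$ and $\sum p_n=N$, and the last step is convexity.

Now let $x$ be uniform on the sphere. With probability $\delta^{m-1}$, its squared overlap $\omega$ with the top eigenvector of $R$ is at least $1-\delta$. Since $\operatorname{tr}R=m$, on this event

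$$\mathrm E[x^HRx\mid R,\omega]=1+(\lambda_{\max}-1)\Big(\omega-\frac{1-\omega}{m-1}\Big)\ge1+(1-2\delta)(\lambda_{\max}-1).$$

Put $t'=(1-2\delta)t$. Jensen's inequality and (5) give

$$\Pr(\lambda_{\max}\ge1+t)\le\delta^{-m}e^{-\lambda N(1+t')}(1-\lambda)^{-N}.$$

Choose $\lambda=t'/(1+t')$ and sum over $S$ and $\hat\theta$.

(ii) Since $\|U_gx\|\le1$, we have $p_0(x)\le M(1-\ell^2/N)^{N-1}\le e\bar p$. Apply Bernstein's inequality and sum over $\mathcal N$.

(iii) Put $X_k=u_ku_k^H-I/N$ and $\mathcal T(X)=\sum_iV_iXV_i^H$. Then

$$T_3=\sum_{k\ne l}\operatorname{tr}X_k\mathcal T(X_l).\tag{6}$$

The family $(V_i)$ is closed under adjoints up to phases, so $\mathcal T$ is self-adjoint on Hermitian matrices. Its squared Hilbert–Schmidt norm is $\sum_{i,i'}|\operatorname{tr}V_i^HV_{i'}|^2=M'N^2$.

The $X_k$ are centered, and $\operatorname{Var}(\operatorname{tr}AX_k)\le\|A\|_F^2/N^2$ for Hermitian $A$. Terms of (6) belonging to different unordered pairs are uncorrelated. Hence $\operatorname{Var}T_3\le2K^2M'N^2/N^4$. ∎

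## IV. Missed-detection probability analysis

**Theorem IV.1.** *The statistics under $\mathcal H_1$.* Assume (A1) and (A2).

(i) Let $\rho'\le\rho$ with $\rho'\to0$. Suppose that $\bar\beta_m\to\infty$ and $t=\rho'\bar\beta_m\gg N^{-1/2}$. For every $\delta\in(0,1)$ there is a fixed $J$ for which $T_1\ge1+(1-\delta)t$ w.h.p.

(ii) Let $N\rho/\log M\to\alpha\in(0,1]$. Fix $\lambda>1$ and $\mu>(\lambda-\sqrt\alpha)^2$, and put $\ell=\lambda\sqrt{\log M}$ and $q=M^{-\mu}$. Suppose that $\bar p\le M^{1/3}q$ and $Kq^2/(\bar p+q)\to\infty$. For a small enough fixed mesh $\delta$, we have $T_2\ge q$ w.h.p.

(iii) If $N\rho\le2\log M$ and $KN\rho^2\ge M^{1/2+\epsilon}$, then $T_3\ge(\rho\bar\beta_K)^2/8$ w.h.p.

### A. Derivation for $T_1$

Take the $m$ strongest receivers, labelled so that $\rho_k=\rho\beta_k$. Multiplying $y_k$ by a nonzero scalar does not change $T_1$. We may therefore assume

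$$y_k=\sqrt{a_k}\,U_{\theta_k}s+\sqrt{1-a_k}\,v_k,\qquad a_k=\rho_k/(1+\rho_k),$$

with standard noise. Let $\hat\theta_k$ have the true delay and a frequency error of at most $1/J$. A Rayleigh quotient gives

$$T_1\ge\frac{\|x\|^2}{\sum_{k\le m}\beta_k\|y_k\|^2},\qquad x=\sum_{k\le m}\sqrt{\beta_k}\,U_{\hat\theta_k}^Hy_k .$$

The denominator has mean $N\bar\beta_m$ and standard deviation at most $\sqrt N\bar\beta_m$.

For the numerator, put

$$A=\sum_{k\ne l}\sqrt{\beta_ka_k\beta_la_l}\ \ge\ \frac{\rho'}{1+\rho'}\bar\beta_m(\bar\beta_m-1)=(1-o(1))\bar\beta_mt.$$

Each $U_{\hat\theta_k}^HU_{\theta_k}$ is diagonal, with $N$ consecutive unimodular entries whose phases are at most $2\pi/J$ in modulus. For large $J$ it follows that

$$\mathrm E\|x\|^2\ge N\bar\beta_m+(N-D)\cos(4\pi/J)A\ge N\big(\bar\beta_m+(1-\delta/2)A\big).$$

The covariance of the Gaussian vector $x$ has norm at most $\bar\beta_m+A$. So $\|x\|^2$ also has relative standard deviation $O(N^{-1/2})$. Since $(1+t)N^{-1/2}=o(t)$, claim (i) follows. ∎

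### B. Derivation for $T_2$

Normalize $\sigma_k=1$. By (A2) and the pigeonhole principle, there are $c_\delta>0$ and $f_0$ such that at least $c_\delta K$ receivers have the following two properties. Their SNR is at least $(1-\delta)\rho$, and the displacement of $f_k$ from its nearest grid frequency is within $\delta$ of $f_0$. Call these receivers *selected*.

The vector $\tilde s(n)=e^{j2\pi f_0n/N}s(n)$ is standard Gaussian. Condition on $\tilde s$ being any typical vector, and let $x\in\mathcal N$ be nearest to $\tilde s/\|\tilde s\|$. The hits on $x$ are now independent across receivers.

*Removing the normalization.* Put $\ell_\pm=\ell(1\pm N^{-2/5})$. For a standard noise vector $v$, let

$$\pi(z)=\Pr\big(\max_g|\langle U_gx,v\rangle|>z\big).$$

Under either hypothesis, $\|y_k\|/\sqrt N$ is within $N^{-2/5}$ of $1$, except with probability $e^{-cN^{1/5}}=o(q)$. Summing one-dimensional Gaussian probabilities over $g$ gives

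$$\pi(\ell_-)-\pi(\ell_+)\le M(\ell_+^2-\ell_-^2)e^{-\ell_-^2}\le C\bar pN^{-2/5}\log M=o(q).$$

Hence $p_0(x)\le\pi(\ell_+)+o(q)$. By (R4), every receiver hits $x$ with probability at least $\pi(\ell_+)-o(q)$.

*Gain at a selected receiver.* Put $\zeta_g=\langle U_gx,y_k\rangle$, and let $g_*$ be the grid point nearest to $\theta_k$. These variables are jointly Gaussian, with variances at most $1$. By (P1) and (P2):

- $\zeta_{g_*}$ has variance at least $1-C\delta$, and its mean has modulus $(\sqrt\alpha+O(\delta))\sqrt{\log M}$;
- every other $\zeta_g$ has mean $O(\delta\sqrt{\log M})$ and covariance $O(\delta)$ with $\zeta_{g_*}$.

By (R4), the event $\max_{g\ne g_*}|\zeta_g|>\ell_+$ has probability at least $\pi(\ell_+)-\bar p/M=\pi(\ell_+)-o(q)$.

Integrating the density of $\zeta_{g_*}$ over a unit disc gives

$$\Pr(\ell_+<|\zeta_{g_*}|\le2\ell)\ge M^{-(\lambda-\sqrt\alpha)^2-C\delta}.$$

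For small $\delta$ this is $\gg q$. Given any such value of $\zeta_{g_*}$, another $|\zeta_g|$ exceeds $\ell_+$ with probability at most $M^{1-(\lambda-C\delta)^2}\to0$. A selected receiver therefore hits with probability at least $p_0(x)+3q/c_\delta$, for large $N$.

The number of hits has mean at least $K(p_0(x)+2q)$ and variance at most its mean. Since $Kq^2/(\bar p+q)\to\infty$, Chebyshev's inequality proves (ii). ∎

### C. Derivation for $T_3$

Normalize $\sigma_k=1$. Put $x_k=U_{\theta_k}s\sim\mathcal{CN}(0,I_N)$ and $e_k=x_k/\|x_k\|$. Let $Z_k$ be the matrix with columns $V_ix_k$. By (R2), $\mathrm E\|Z_k\|^{2p}\le C_p(N\log N)^p$ for each fixed $p$.

*Conditional moments.* Given a typical $s$, the $X_k$ in (6) are independent. Invariance under the unitary maps fixing $e_k$, together with the Poisson representation of the noncentral chi-square law, gives

$$\mathrm E[X_k\mid s]=\tilde\rho_k(e_ke_k^H-I/N),\qquad\tilde\rho_k=\mathrm E\frac{\nu}{N+\nu}=(1+o(1))\rho_k .$$

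Here $\nu$ is Poisson with mean $\rho_k\|x_k\|^2$.

For traceless Hermitian $A$ we have $\mathrm E[(y_k^HAy_k)^2\mid s]\le(1+\rho_k\|x_k\|^2)^2\|A\|_F^2$. Also $\mathrm E[\|y_k\|^{-8}\mid s]\le CN^{-4}$. The Cauchy–Schwarz inequality and (R5) then show that the conditional covariance operator of $X_k$ has norm at most $M^{o(1)}/N^2$.

*Conditional mean of $T_3$.* Let $F_{kl}=N^{-2}\sum_i|\langle x_k,V_ix_l\rangle|^2$. We have

$$\mathrm E|\langle x_k,V_ix_l\rangle|^2=N+|\operatorname{tr}U_{\theta_k}^HV_iU_{\theta_l}|^2.$$

For the shift nearest to $\theta_k-\theta_l$, the trace has modulus at least $2N/\pi-D$. Hence $\mathrm EF_{kl}\ge M'/N+0.4$ for large $N$.

As a function of $s$,

$$\|\nabla F_{kl}\|\le2N^{-2}\|x_k\|\,\|Z_l\|\,(\|Z_k\|+\|Z_l\|).$$

So (R3) gives $\operatorname{Var}F_{kl}\le C\Lambda/N$. The average of the $F_{kl}$ with weights $\rho_k\rho_l$ is therefore at least $M'/N+1/3$ w.h.p. Using (P1) and $M'/N\le6$, we obtain $\mathrm E[T_3\mid s]\ge(\rho\bar\beta_K)^2/4$ w.h.p.

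*Conditional variance of $T_3$.* Center each $X_k$ in (6). The quadratic part is bounded as in Theorem III.1(iii). For the linear part, use

$$\|\mathcal T(e_le_l^H-I/N)\|_F^2\le\|\mathcal T(e_le_l^H)\|_F^2\le M'\|Z_l\|^2/\|x_l\|^2,$$

and apply Markov's inequality to $\sum_l\|Z_l\|^2$. This gives, w.h.p.,

$$\operatorname{Var}(T_3\mid s)\le M^{1+o(1)}(K^2+K^3\rho^2)/N^2=o(K^4\rho^4).$$

By (A2), $\bar\beta_K\asymp K$. Chebyshev's inequality proves (iii). ∎

## V. Setting the decision threshold

We now prove the claims $P_e\to0$ of Theorem II.1.

### A. Threshold for $T_1$

Let $\rho\ge(1+\epsilon)\rho_{\rm e}$, with any value of $\kappa$. There is an $m\ge cK$ such that

$$t_0=(1+\epsilon/4)\rho_{\rm e}\bar\beta_m\quad\text{satisfies}\quad N\phi(t_0)\ge m\log M.$$

To see this, choose $c$ so that at least $cK$ of the $\beta_k$ are at least $1/(1+\epsilon/4)$. If a maximizer in (2) is at least $cK$, take it as $m$. Otherwise take $m=\lceil cK\rceil$ and use the monotonicity of $\phi(t)/t$.

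Set the threshold at $1+(1+\epsilon/4)t_0$. For small $\delta$, Theorem III.1(i) and convexity give $P_{fa}\le C^KM^{-\epsilon m/8}\to0$. Since $t_0\gg N^{-1/2}$ and $(1+\epsilon/4)^2<1+\epsilon$, Theorem IV.1(i) with $\rho'=(1+\epsilon)\rho_{\rm e}$ gives $P_{md}\to0$.

This settles $\kappa\le0$. By (3), it also settles $\kappa>0$ whenever $\liminf N\rho/\log M>1$.

### B. Threshold for $T_2$

Let $0<\kappa<1/2$. Passing to a subsequence, we may assume that $N\rho/\log M\to\alpha$ with $\Psi^{-1}(\kappa)<\alpha\le1$. In particular $\alpha>1/4$.

Put $\lambda_0=2\sqrt\alpha$ if $\alpha\le1/3$, and $\lambda_0=(1+\alpha)/(2\sqrt\alpha)$ otherwise. Let $\mu_0=(\lambda_0-\sqrt\alpha)^2$. Then

$$\lambda_0\ge1,\qquad1-\lambda_0^2+\mu_0=(1-3\alpha)_+<\tfrac14,\qquad\mu_0+(1-3\alpha)_+=\Psi(\alpha)<\kappa .$$

Choose $\lambda$ slightly above $\lambda_0$, and $\mu$ slightly above $(\lambda-\sqrt\alpha)^2$. Since $\bar p/q=M^{1-\lambda^2+\mu}$, we get

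$$\bar p\le M^{1/3}q,\qquad Kq^2/(\bar p+q)\gg N.$$

With threshold $q$, both errors vanish by Theorems III.1(ii) and IV.1(ii).

### C. Threshold for $T_3$

Let $\kappa\ge1/2$. By Sec. V-A we may assume $N\rho\le2\log M$. With threshold $(\rho\bar\beta_K)^2/8$, Theorem III.1(iii) gives $P_{fa}\le CM/(KN\rho^2)^2\to0$. Theorem IV.1(iii) gives $P_{md}\to0$. ∎

## VI. Non-identifiability analysis

### A. Reduction to two simple hypotheses

Put $\rho_k=\rho\beta_k$ and $a_k=\rho_k/(1+\rho_k)$. Let $Q$ be the null law with unit noise powers. Let $P$ be the law of

$$y_k=\sqrt{a_k}\,\varepsilon_kU_{g_k}s+\sqrt{1-a_k}\,v_k,$$

with standard noises, independent uniform signs $\varepsilon_k$, and independent uniform offsets $g_k\in\mathcal G$. This is a mixture of admissible alternatives, so $P_e\ge1-\mathrm{TV}(P,Q)$. We prove that $\mathrm{TV}(P,Q)\to0$.

Replacing $y_k$ by $\sqrt{r_k}\,y_k+\sqrt{1-r_k}\,v_k'$, with fresh noise $v_k'$, preserves $Q$ and multiplies $a_k$ by $r_k$. The distance is thus nondecreasing in $\rho$, and we may take $\rho$ equal to the upper bound in Theorem II.1. By (3), every subsequence has a further subsequence of one of three types.

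- **(C1)** $\tau=K\rho$ is bounded, $N\tau^2\asymp K\log M$, and every set $S$ of receivers satisfies
$$N\phi\Big(\sum_{k\in S}\rho_k\Big)\le(1-\epsilon)|S|\log M.\tag{7}$$
This occurs when $K\log M/N$ is bounded.
- **(C2)** $N\rho/\log M\to\alpha\in(0,1)$ and $\kappa<\min(\Psi(\alpha),1/2)$. This covers the remaining cases with $\kappa<1/2$.
- **(C3)** $N\rho\to0$ and $KN\rho^2=M^{1/2-2\epsilon}$. This covers $\kappa\ge1/2$.

In all three cases there is a fixed $\eta>0$ such that

$$\rho\to0,\qquad N\rho^2=o(\log M),\qquad KN\rho^2\le M^{1/2-4\eta}.\tag{8}$$

Define the set of waveforms that overlap appreciably with a shift of $s$:

$$\mathcal A_s=\Big\{s':\ \rho\max_{g,g'}|\langle w_{gg'},s'\rangle|>\eta\log M\Big\}.$$

**Theorem VI.1.** *Absence of overlap.* Under $P$, let $s'$ be drawn from the posterior law of the signal, independently of $s$ given the observations. In each of the cases (C1)–(C3), $\Pr(s'\in\mathcal A_s)\to0$.

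The marginal law of $s'$ is that of $s$, so both are typical w.h.p. This already proves the theorem in case (C3), because $\rho\|s\|\|s'\|\to0$.

For the other two cases, rescale the data to $y_k=\sqrt{\rho_k}\,\varepsilon_kU_{g_k}s+v_k$. Write $\mathrm E'$ for integration over an independent $s'\sim\mathcal{CN}(0,I)$, and define

$$\ell_k(s')=\frac1{2M}\sum_{g'\in\mathcal G}\sum_{\varepsilon'=\pm1}\exp\big(2\sqrt{\rho_k}\,\varepsilon'\Re\langle U_{g'}s',y_k\rangle-\rho_k\|U_{g'}s'\|^2\big),\qquad Z(\mathcal A)=\mathrm E'\Big[1_{\mathcal A}\prod_k\ell_k\Big].$$

The posterior mass of $\mathcal A$ is $Z(\mathcal A)/Z(\mathbb C^{N'})$. The denominator is the density of the rescaled data with respect to white noise, so it is below $z$ with probability at most $z$. It therefore suffices to prove $Z(\mathcal A_s)\to0$ in probability. In doing so we may discard atypical $s$ and $s'$.

### B. Proof of Theorem VI.1 in case (C1)

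Put $\Delta=N\tau^2\asymp K\log M$. For a constant $\eta_0>0$, every $s'\in\mathcal A_s$ satisfies

$$\max_{g,g'}|\langle w_{gg'},s'\rangle|>\eta_0N\tau.\tag{9}$$

Condition on the true offsets and signs, and fix a small $\delta>0$.

*Classes of configurations.* Expand $\prod_k\ell_k$ as an average over configurations $(g_k',\varepsilon_k')_{k\le K}$. For each configuration, let $S$ be the set of receivers whose difference $g_k-g_k'$ is shared by at least $\delta^2K$ receivers. The *class* of the configuration consists of $S$ and its restriction to $S$.

At most $\delta^{-2}$ differences occur in $S$. Hence the number of classes is at most

$$(4M)^{\delta^{-2}}(1+2\delta^{-2})^K=e^{o(\Delta)}.\tag{10}$$

For a class, put $t=\sum_{k\in S}\rho_k$ and define

$$H=\sum_{k\in S}\rho_k\varepsilon_k\varepsilon_k'U_{g_k'}^HU_{g_k},\qquad\Gamma=\sum_{k\in S}\rho_kU_{g_k'}^HU_{g_k'},\qquad\xi=\sum_{k\in S}\sqrt{\rho_k}\,\varepsilon_k'U_{g_k'}^Hv_k .$$

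Let $x=Hs+\xi$ and $\Sigma=(I+\Gamma)^{-1}$. The matrix $\Gamma$ is diagonal, with entries $\gamma_n\in[0,t]$ that sum to $Nt$. Also $\|H\|\le t\le\tau$, and row $n$ of $H$ has norm at most $\gamma_n$.

*An event of high probability.* The vector $x$ is centered Gaussian. Its covariance $HH^H+\Gamma$ has norm at most $C\tau$, and

$$\mathrm E\,x^H\Sigma x\le\sum_n\frac{\gamma_n^2+\gamma_n}{1+\gamma_n}=Nt.$$

Consider the conditions

$$x^H\Sigma x\le Nt+\delta\Delta,\qquad\max_{g,g'}|\langle w_{gg'},\Sigma\xi\rangle|\le\delta N\tau.\tag{11}$$

By (R1), the first fails with probability at most $4e^{-c_\delta\Delta}$. Given a typical $s$, each variable in the second is centered Gaussian with variance at most $2N\tau$. So the second fails with probability at most $M^2e^{-\delta^2N\tau/2}\le e^{-c_\delta\Delta}$.

By (10), conditions (11) hold for all classes simultaneously w.h.p. For a given class they involve only $s$ and the noises in $S$.

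*Averaging the remaining noises.* Fix a configuration, and assume that $s$ is typical and that (11) holds for its class. Averaging its term over $v_k$, $k\notin S$, replaces the factors of those receivers by $e^{2\Re\langle s',z\rangle}$, where

$$z=\sum_{k\notin S}\rho_k\varepsilon_k\varepsilon_k'w_{g_kg_k'}.$$

Each difference outside $S$ occurs fewer than $\delta^2K$ times. Thus (P1) and (P2) give

$$\|z\|^2\le\rho^2K^2N(2\delta^2+\epsilon_N)\le3\delta^2\Delta.$$

Completing the square in $s'$, the averaged term equals

$$\mathrm E'\big[1_{\mathcal A_s}e^{2\Re\langle s',x+z\rangle-s'^H\Gamma s'}\big]=\det\Sigma\cdot e^{(x+z)^H\Sigma(x+z)}\cdot\Pi,\tag{12}$$

where $\Pi$ is the probability of $\mathcal A_s$ under $\mathcal{CN}(\Sigma(x+z),\Sigma)$.

By (11), convexity and (7),

$$\log\det\Sigma+x^H\Sigma x\le\sum_n\phi(\gamma_n)+\delta\Delta\le N\phi(t)+\delta\Delta\le(1-\epsilon)|S|\log M+\delta\Delta.$$

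The terms containing $z$ satisfy

$$|\langle z,\Sigma Hs\rangle|\le3\delta\Delta,\qquad|\langle z,\Sigma\xi\rangle|\le\delta\Delta,\qquad z^H\Sigma z\le3\delta\Delta.$$

The configurations of one class have total weight at most $M^{-|S|}$. The expected contribution of the class to $Z(\mathcal A_s)$, restricted to the event just assumed, is therefore at most

$$\exp(-\epsilon|S|\log M+12\delta\Delta)\,\sup\Pi.\tag{13}$$

*Large and small classes.* If $|S|\ge\eta_0K/8$, then $\epsilon|S|\log M\ge c\Delta$, with $c$ independent of $\delta$.

If $|S|<\eta_0K/8$, then $t\le\eta_0\tau/8$. Under the Gaussian law defining $\Pi$, each $\langle w_{gg'},s'\rangle$ has variance at most $2N$. For $\delta\le\eta_0/16$, its mean has modulus at most $2Nt+4\delta N\tau\le\eta_0N\tau/2$. By (9), $\Pi\le M^2e^{-\eta_0^2\Delta/8}$.

For small enough $\delta$, (13) is at most $e^{-c'\Delta}$ in both cases. Summing over the classes with (10), and applying Markov's inequality, gives $Z(\mathcal A_s)\to0$ in probability. ∎

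### C. Proof of Theorem VI.1 in case (C2)

Let $s$ and $s'$ be typical. Put

$$e_k=\frac{\varepsilon_kU_{g_k}s}{\|U_{g_k}s\|},\qquad\xi_k=\Re\langle e_k,v_k\rangle,\qquad z_k=\Re\langle e_k,y_k\rangle,\qquad b_0^2=\rho N(1+\epsilon_N).$$

The $\xi_k$ are independent $\mathcal N(0,1/2)$ variables. Moreover $|z_k|\le b_0+|\xi_k|$ and $b_0^2\sim\alpha\log M$.

Condition on $s$, the offsets, the signs and all the $\xi_k$. Averaging over the remaining noise components turns $\ell_k(s')$ into

$$\frac1M\sum_{g'}e^{-b_{g'}^2}\cosh(2b_{g'}z_k),\qquad b_{g'}=\sqrt{\rho_k}\,\Re\langle U_{g'}s',e_k\rangle.\tag{14}$$

Properties (P1) and (P3), applied to $s'$, give $|b_{g'}|\le b_0$ and $\sum_{g'}b_{g'}^2\le\rho N\Lambda$. Since $\cosh x\le1+\frac12x^2e^{|x|}$, expression (14) is at most $1+Y_k$, where

$$Y_k=\frac{2\rho N\Lambda}M(b_0+|\xi_k|)^2\exp(b_0^2+2b_0|\xi_k|).$$

This bound does not depend on $s'$.

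We control it by a fractional moment, as in Gallager's method [18]. For $0<p\le1$, we have $\log(1+Y)\le Y^p/p$ and

$$\mathrm EY_k^p\le M^{-p+\alpha p+\alpha p^2+o(1)}.$$

With the maximizing $p$ of (4),

$$\mathrm E\sum_k\log(1+Y_k)\le KM^{-\Psi(\alpha)+o(1)}=o(N).$$

On the other hand, the prior probability of $\mathcal A_s$ is at most

$$M^2\exp\Big(-\frac{\eta^2\log^2M}{2N\rho^2}\Big)\le e^{-cN}.$$

The conditional expectation of $Z(\mathcal A_s\cap\{s'\text{ typical}\})$ is thus at most $e^{-cN}\prod_k(1+Y_k)$. This tends to zero in probability. ∎

### D. Derivation of the limiting likelihood ratio

Return to the normalization of $P$ and $Q$. Let $L(y|s')$ be the density with respect to $Q$ given the signal $s'$, and put

$$L=\mathrm E'L(y|s'),\qquad L_0=1_{\{s\text{ typical}\}}\,\mathrm E'\big[1_{\mathcal A_s^c}L(y|s')\big].$$

By Theorem VI.1, $L_0/L\to1$ in $P$-probability. We claim that

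$$\mathrm E_PL_0\le1+o(1).\tag{15}$$

Gaussian integration over $y$ gives $\mathrm E_P[L(y|s')\mid s]=\prod_k\chi_k(s')$, where

$$\chi_k=\frac1{M^2}\sum_{g,g'}(1-a_k^2)^{-N}\exp\Big(-\frac{a_k^2(\|U_gs\|^2+\|U_{g'}s'\|^2)}{1-a_k^2}\Big)\cosh\Big(\frac{2a_k\Re\langle w_{gg'},s'\rangle}{1-a_k^2}\Big).$$

Each summand is the density of an equal mixture of $\mathcal{CN}(\pm a_kU_gs,(1-a_k^2)I)$ relative to $\mathcal{CN}(0,I)$, evaluated at $U_{g'}s'$. Hence $\mathrm E'\chi_k=1$ for every $s$.

Fix a typical $s$. Define $\tilde\chi_k$ by replacing $\cosh x$ with

$$\psi(x)=\cosh\min(|x|,2\eta\log M).$$

Then $\tilde\chi_k\le\chi_k$. Since $a_k/(1-a_k^2)\le\rho$, equality holds outside $\mathcal A_s$. With $F=\sum_k(\tilde\chi_k-1)$, we obtain

$$1_{\mathcal A_s^c}\prod_k\chi_k\le e^F,\qquad\mathrm E'F\le0.$$

We have $\psi\le M^{2\eta}$ and $|\psi'(x)|\le|x|M^{2\eta}$. By (8), $(1-a_k^2)^{-N}\le M^\eta$ for large $N$. Differentiate $\tilde\chi_k$ in $s'$, apply (P3) to the sum over $g'$, and use convexity for the average over $g$. This gives

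$$\|\nabla\tilde\chi_k\|^2\le CM^{6\eta}\rho^4\Big[\frac{N\Lambda}M\cdot\frac1{M^2}\sum_{g,g'}|\langle w_{gg'},s'\rangle|^2+\|s'\|^2\Big].$$

Recall that $\|w_{gg'}\|^2\le2N$ and $M\le N$. Therefore $\|\nabla F\|^2\le\omega_N\Xi$, where $\Xi$ is a convex combination of unit exponential variables and, by (8),

$$\omega_N=C\Lambda M^{6\eta}\frac{(KN\rho^2)^2}M\le C\Lambda M^{-2\eta}\to0.$$

Now (R3) and Jensen's inequality give $\mathrm E'e^F\le\mathrm E'e^{\omega_N\Xi}\le(1-\omega_N)^{-1}$. This proves (15).

Finally, fix $\delta\in(0,1)$ and let $\mathcal E=\{L_0\ge(1-\delta)L\}$, so that $P(\mathcal E)\to1$. Since $\mathrm E_P[1/L]=1$,

$$\mathrm E_P\big[1_{\mathcal E}(L+1/L-2)\big]\le\frac{1+o(1)}{1-\delta}+1-2P(\mathcal E)\to\frac\delta{1-\delta}.$$

As $\delta$ is arbitrary, $L\to1$ in $P$-probability. Hence $\mathrm{TV}(P,Q)=\mathrm E_P(1-1/L)_+\to0$. This completes the proof of Theorem II.1. ∎

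## VII. Conclusion

Under (A1)–(A3), we have determined the SNR at which unsynchronized receivers can detect a Gaussian signal in noise of unknown power. The constant is exact for $\kappa<1/2$. For $\kappa\ge1/2$ only the exponent of $M$ is determined. A realigned eigenvalue detector attains the limit up to $K=NM^{o(1)}$. Larger networks detect signals that are too weak for the individual receivers to be aligned.

The results are asymptotic and information-theoretic. The statistics $T_1$ and $T_2$ require exhaustive searches, and we do not know whether efficient detectors attain the same limits. The converse uses noise uncertainty, although a factor $1+\rho_k$ at receiver $k$ is enough. Modulated signals, several simultaneous sources, and unbounded fading laws such as Rayleigh's are not covered.

## Appendix: Gaussian inequalities

Below, $z\sim\mathcal{CN}(0,I_n)$, and gradients are taken in $\mathbb R^{2n}$.

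**(R1)** *Hanson–Wright inequality* [19]. If $\|A\|\le b$, then
$$\Pr(|z^HAz-\operatorname{tr}A|>t)\le4\exp\{-c\min(t^2/(nb^2),\,t/b)\}.$$

**(R2)** *Gaussian matrix series* [20]. Let $Z$ be an $n_1\times n_2$ matrix with centered, jointly Gaussian entries. With $v=\max(\|\mathrm EZZ^H\|,\|\mathrm EZ^HZ\|)$,
$$\Pr(\|Z\|>t)\le(n_1+n_2)e^{-t^2/(2v)}.$$

**(R3)** *Poincaré and Maurey–Pisier inequalities* [21]. For a real, integrable, locally Lipschitz function $F(z)$,
$$\operatorname{Var}F\le\mathrm E\|\nabla F\|^2,\qquad\mathrm Ee^{F-\mathrm EF}\le\mathrm Ee^{\|\nabla F\|^2}.$$

**(R4)** *Anderson's inequality* [22]. Adding a fixed vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set.

**(R5)** *Hypercontractivity* [23]. A real polynomial $W$ of degree at most two in Gaussian variables satisfies $\mathrm EW^4\le81(\mathrm EW^2)^2$.

## References

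[1] F. Penna and R. Garello, "Theoretical performance analysis of eigenvalue-based detection," arXiv:0907.1523, 2009.

[2] L. S. Cardoso, M. Debbah, P. Bianchi and J. Najim, "Cooperative spectrum sensing using random matrix theory," arXiv:0803.0597, 2008.

[3] Y. Zeng and Y.-C. Liang, "Eigenvalue-based spectrum sensing algorithms for cognitive radio," *IEEE Trans. Commun.*, 2009.

[4] R. Tandra and A. Sahai, "SNR walls for signal detection," *IEEE J. Sel. Topics Signal Process.*, 2008.

[5] J. Baik, G. Ben Arous and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, 2005.

[6] A. Onatski, M. J. Moreira and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, 2013.

[7] I. Nevat, G. W. Peters and J. Yuan, "Blind spectrum sensing in cognitive radio over fading channels and frequency offsets," arXiv:1006.3155, 2010.

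[8] A. Jayaprakasam, V. Sharma, C. R. Murthy and P. Narayanan, "Cooperative sequential spectrum sensing algorithms for OFDM," arXiv:1005.1365, 2010.

[9] K. S. Bialkowski, I. V. L. Clarkson and S. D. Howard, "Generalized canonical correlation for passive multistatic radar detection," *IEEE Statistical Signal Processing Workshop*, 2011.

[10] A. Leshem and A.-J. van der Veen, "Multichannel detection of Gaussian signals with uncalibrated receivers," *IEEE Signal Process. Lett.*, 2001.

[11] A. Perry, J. Weed, A. S. Bandeira, P. Rigollet and A. Singer, "The sample complexity of multireference alignment," *SIAM J. Math. Data Sci.*, 2019.

[12] E. Romanov, T. Bendory and O. Ordentlich, "Multi-reference alignment in high dimensions: sample complexity and phase transition," *SIAM J. Math. Data Sci.*, 2021.

[13] Z. Dou, Z. Fan and H. H. Zhou, "Rates of estimation for high-dimensional multireference alignment," *Ann. Statist.*, 2024.

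[14] T. Ameen and B. Hajek, "Detecting correlation between multiple unlabeled Gaussian networks," 2025.

[15] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, 2004.

[16] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra, "Optimality and sub-optimality of PCA I: spiked random matrix models," *Ann. Statist.*, 2018.

[17] A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein and I. Zadik, "The Franz–Parisi criterion and computational trade-offs in high dimensional statistics," *NeurIPS*, 2022.

[18] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[19] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, 2013.

[20] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[21] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, 1986; M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

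[22] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, 1955.

[23] S. Janson, *Gaussian Hilbert Spaces*, Cambridge University Press, 1997.
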